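# Upper and Lower Bounds on the Work Needed to Withstand Faults Without Repairs

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A system draws its processors from a pool of $N$ and needs $g$ working ones at all times. In each of $T\le N-g$ periods, one running processor fails. Nothing is repaired, and the scheduler, which is deterministic, never learns where a fault lies. Goemans, Lynch and Saias solved this problem when the number of running processors is constant; that number must be at least $gN/(N-T)$. We let the number vary and determine its least possible average exactly, for all $N$, $T$ and $g$. The answer is within $2g$ of $g\log_2(N/(N-T))$. We also answer a question of those authors about systems with two types of processors: a fixed division of the system between the types can fall short of the optimum survival time by a factor arbitrarily close to 2.

## 1 Introduction

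A system that can neither locate nor repair its faults must run more processors than it needs. The surplus has a price, since every running processor consumes power and has to be loaded at each reconfiguration. It is therefore natural to ask how much surplus a mission of given length requires.

Goemans, Lynch and Saias [3] studied a system that always runs exactly $n$ of its $N$ processors and tolerates $f$ faulty ones among them. They proved that it is optimal to use disjoint batches and to discard each batch after $f$ faults. Saias [9] went on to study randomized schedulers. In this model the surplus is the same throughout, although a fresh batch needs only one spare processor. We ask what can be saved if the scheduler also chooses how many processors to run. Choices of this kind have been studied for random faults, for instance in [1], but to our knowledge not for adversarial faults that are never located.

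Our assumptions are those of [3], except for the first and the last.

**Variable redundancy:** Any number of processors may run in a period, provided that at least $g$ of them are still working at its end.

**Faults:** Time is counted in faults. In each period one running processor fails, permanently, and its identity is not reported. Idle processors do not fail.

**Worst case:** The scheduler is deterministic and must succeed against every fault pattern.

**Cost:** Each running processor costs one unit per period. The total is called the *work*.

Suppose, for example, that $g=1$, that $N$ is a power of 2, and that we want to survive $N-1$ faults. A system of constant size must then run all $N$ processors throughout. Starting with two processors and adding one after each fault saves about half of the work.

A knockout tournament does much better. Run disjoint pairs, each for one period, so that every pair retains a working processor. A union of two pairs then contains two working processors and can be run for one period. Continue with sets of size 8, 16, and so on. This survives $N-1$ faults with work $N\log_2N$, so the average size of the system is about $\log_2 N$.

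The tournament is the familiar merging pattern associated with Huffman's algorithm [6]. For larger $g$, a schedule can profit from parts of earlier batches, and its sets need not form a tree. Our main task is to bound the work of all such schedules. We do so by extracting $g$ binary forests from an arbitrary schedule, and the resulting bound is exact.

Varying the size is useful even when the total number of running processors is fixed, because different types of processors can take turns using the spare places. In Section 5 we determine the survival time for two types, up to an additive term independent of the pool sizes. We also give bounds for any number of types.

## 2 The Model

Fix a pool $\mathcal N$ of $N$ processors and positive integers $g$, the *quorum*, and $T$. A *schedule* of length $T$ is a sequence $S_1,\dots,S_T$ of nonempty subsets of $\mathcal N$. An *adversary* for it is a sequence $s_1,\dots,s_T$ with $s_t\in S_t$. The schedule is *safe* if
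$$|S_t\setminus\{s_1,\dots,s_t\}|\ge g$$
for every adversary and every $t$. Its *work* is $\sum_t|S_t|$ and its *peak* is $\max_t|S_t|$.

Against a safe schedule the adversary can kill a new processor in every period, leaving
$$A\stackrel{\rm def}{=}N-T$$
alive. Safety thus requires $A\ge g$, which we assume from now on. Let $W_g(N,T)$ be the least work of a safe schedule.

For a time $t$, let $d^-(t)$ be the number of times $u<t$ with $S_u\cap S_t\ne\emptyset$, and let $d^+(t)$ be the number of such times $u>t$. Call the schedule *guarded* if
$$|S_t|\ge g+1+d^-(t)\qquad\text{for all }t. \tag{1}$$
A guarded schedule is safe, because at most $1+d^-(t)$ of the faults $s_1,\dots,s_t$ can lie in $S_t$.

## 3 The Result

Write $x^+=\max(x,0)$. For integers $0\le f<n$, let
$$h_{n,f}(x)=\left\lfloor\frac xn\right\rfloor f+\left(x-\left\lfloor\frac xn\right\rfloor n+f-n\right)^+.$$
The theorem of [3] states that, for $g<n\le N$, the longest safe schedule with all sets of size $n$ has length $h_{n,n-g}(N)$. The same function appears in our answer with different arguments. For an integer $\ell=kg+r$, where $k\ge0$ and $0\le r<g$, define
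$$M_\ell\stackrel{\rm def}{=}2^k\bigl(A+h_{g,r}(A)\bigr).$$
In particular $M_0=A$. Throughout we write $A=ag+b$ with $0\le b<g$, so that $h_{g,r}(A)=ar+(b+r-g)^+$.

**Theorem 3.1** *For all positive integers $g$, $T$ and $N\ge T+g$,*
$$W_g(N,T)=gT+\sum_{\ell\ge0}(N-M_\ell)^+.$$
*Every safe schedule has peak at least $\lceil gN/A\rceil$. If $g$ divides $A$, a single safe schedule attains both this peak and the least work.*

**Corollary 3.2** *The least average number of running processors satisfies*
$$\left|\frac{W_g(N,T)}{T}-g\log_2\frac NA\right|\le 2g.$$

*Proof:* Put $\Sigma=\sum_{k\ge0}(N-2^kA)^+$. Since $2^kA\le M_{kg+r}\le2^{k+1}A$, the theorem gives $g\Sigma\le W_g(N,T)\le g\Sigma+gT$. Moreover $J\le\Sigma\le J+T$, where
$$J=\int_0^\infty(N-2^zA)^+\,dz=T\log_2\frac NA+A\log_2\Bigl(1+\frac TA\Bigr)-\frac T{\ln2}.$$
The middle term lies between $0$ and $T/\ln2$, and $1/\ln 2<2$. ∎

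For instance, let $n>g$ divide $N$. The optimum survival time $(n-g)N/n$ of [3] can then be reached with never more than $n$ running processors, and with at most $g\log_2(n/g)+2g$ on average.

The proof of Theorem 3.1 consists of a construction, given here, and of the matching lower bounds, given in Section 4.

**Lemma 3.3** *There is a guarded schedule of length $T$ with work at most $gT+\sum_{\ell\ge0}(N-M_\ell)^+$. If $g$ divides $A$, it can be chosen with peak at most $\lceil gN/A\rceil$.*

*Proof:* We build the schedule backwards, adding one period and one processor in each step. The processors introduced so far are partitioned into *groups* of sizes between $g$ and $2g-1$, and each group has a *level*. We maintain two properties:

1. The current schedule is guarded.
2. A group of level $\ell$ is met by at most $\ell$ sets of the schedule, and these sets intersect pairwise.

Start with the empty schedule and $A$ processors. They form $a-1$ groups of size $g$ and one group of size $g+b$, all of level 0.

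In a step, choose a group $Q$ of least level, say $\ell$, and a new processor $x$. Add $x$ to every set that meets $Q$. Place at the front of the schedule a new set consisting of $x$ and $g$ members of $Q$. Replace $Q$ by $Q\cup\{x\}$, with level $\ell+1$. If this group has size $2g$, cut it into two groups of size $g$, both of level $\ell+1$. Figure 1 shows an example.

| Step | Schedule | Groups |
|---|---|---|
| 0 | empty | 12 |
| 1 | 123 | 123 |
| 2 | 124, 1234 | 12, 34 |
| 3 | 125, 1245, 12345 | 125, 34 |
| 4 | 346, 125, 12456, 123456 | 125, 346 |

Figure 1. The construction for $g=2$, $N=6$, $T=4$. The work is 17.

The old sets that receive $x$ already intersected pairwise, so no new intersecting pair arises among the old sets. Each of those that receive $x$ gains one element, and its $d^-$ increases by one. The other old sets are unaffected. The new set has size $g+1$ and no predecessor. Hence property 1 is preserved. At most $\ell+1$ sets meet $Q\cup\{x\}$, all containing $x$, and every other group is met by the same sets as before. Hence property 2 is preserved. The step adds at most $g+1+\ell$ to the work.

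It remains to count the steps at each level. Imagine the process continued indefinitely. For each $\ell=kg+r$ there is a moment when all groups have level $\ell$. In $g$ levels, a group of size $g+s$ turns into two groups of size $g+s$. In $r$ further levels, each of these turns into one group of size $g+s+r$ if $s+r<g$, and into two groups of size $s+r$ otherwise. An initial group of size $g+s$ has therefore grown to
$$2^k\bigl(g+s+r+(s+r-g)^+\bigr)$$
processors. Summing over the initial groups gives $M_\ell$.

Thus the steps of level less than $\ell$ are exactly the first $M_\ell-A$ steps. Among the first $T$ steps, $(N-M_\ell)^+$ have level at least $\ell$. After $T$ steps we have $N$ processors, and the work is at most
$$(g+1)T+\sum_{\ell\ge1}(N-M_\ell)^+.$$
This is the stated bound, since $N-M_0=T$.

Finally, suppose that $b=0$. Each set of the schedule lies within the descendants of one initial group. These $a$ families start out identical, so we may serve them in rotation while always choosing a group of least level. Each family then ends with at most $g+\lceil T/a\rceil=\lceil gN/A\rceil$ processors. ∎

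For the lower bound we need an extremal property of $h$.

**Lemma 3.4** *Let $0\le r<g$, and let $\alpha_1\le\dots\le\alpha_g$ be nonnegative integers with sum at most $A$. Then*
$$\alpha_1+\dots+\alpha_r\le h_{g,r}(A)\le rA/g.$$

*Proof:* If $r=0$ or $\alpha_r\le a$, the sum is at most $ar$. Otherwise the last $g-r$ integers are each at least $a+1$, and the sum is at most $A-(g-r)(a+1)=ar+b+r-g$. The second inequality follows from $b+r-g\le br/g$, which is equivalent to $(g-b)(g-r)\ge0$. ∎

## 4 The Lower Bound

We first reduce to guarded schedules. We then show that, in a guarded schedule, few times can have a small value of $d^+$.

**Definition 4.1**

- In a bipartite graph $G$, we write $\nu(G)$ for the largest size of a matching and $\gamma(C)$ for the set of neighbors of a vertex set $C$.
- A *binary tree* is a rooted tree in which every internal node has two children. A single leaf is allowed. The *depth* $\operatorname{dep}(x)$ of a leaf $x$ is the number of internal nodes above it.

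We use the equality case of Kraft's inequality [7]: the leaves of a binary tree satisfy $\sum_x2^{-\operatorname{dep}(x)}=1$. We also use Ore's theorem [8]. The idea of applying it to a schedule comes from [3].

**Theorem 4.1 (Ore)** *If $B$ is one side of a finite bipartite graph $G$, then*
$$\nu(G)=\min_{C\subseteq B}\bigl(|B\setminus C|+|\gamma(C)|\bigr).$$

**Lemma 4.2** *If $S_1,\dots,S_T$ is safe, there are sets $C_t\subseteq S_t$ such that $C_1,\dots,C_T$ is guarded.*

*Proof:* Fix $t$. Let $G$ have sides $\{1,\dots,t\}$ and $S_t$, with $u$ adjacent to $x$ when $x\in S_u$. Following a maximum matching, an adversary kills $\nu(G)$ distinct members of $S_t$ by time $t$. Hence $\nu(G)\le|S_t|-g$, and Theorem 4.1 provides $C_t\subseteq S_t$ with $|C_t|\ge g+|\gamma(C_t)|$.

Choose such a set for every $t$. Since $C_t$ is nonempty, $\gamma(C_t)$ contains $t$. It also contains every $u<t$ with $C_u\cap C_t\neq\emptyset$. This gives (1) for the new schedule. ∎

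The next lemma is the main step.

**Lemma 4.3** *In a guarded schedule, for every $\ell\ge0$, at most $M_\ell-A$ times $t$ satisfy $d^+(t)<\ell$.*

*Proof:* Fix $\ell=kg+r$, and call a time $t$ *light* if $d^+(t)<\ell$. We scan the times in increasing order and maintain the following structure.

- Each processor is *free*, *spent* or *enrolled*. Initially all are free.
- The enrolled processors are partitioned into *crews*. A crew has $g$ members, one of each of the colors $1,\dots,g$.
- The enrolled processors are also the leaves of a forest of binary trees. All leaves of a tree have the same color.
- Each scanned time $u$ has exactly one of two roles. Either it has spent one processor, which belongs to $S_u$, or it is an internal node of the forest and $S_u$ contains all leaves below it. All spent processors and internal nodes arise in this way.

Say that a set *contains* a tree if it contains all the leaves of that tree. Suppose that, when we reach time $t$, the set $S_t$ contains $\varphi$ free processors and $\theta$ trees. We first show that
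$$\varphi+\theta\ge g+1. \tag{2}$$

To do so, we count earlier times whose sets meet $S_t$. Each spent processor in $S_t$ supplies one. Next, consider a tree with exactly $j\ge1$ leaves in $S_t$. Every internal node above one of these leaves is such a time. The paths from the root to these leaves form a subtree in which exactly $j-1$ nodes have two children. Unless $S_t$ contains the whole tree, this subtree also has a node with only one child. So the tree supplies $j-1$ times if $S_t$ contains it, and at least $j$ otherwise. All the times we have counted are distinct. Hence $d^-(t)\ge|S_t|-\varphi-\theta$, and (2) follows from (1).

We now process time $t$ as follows.

*Case 1: $S_t$ contains two trees of the same color.* Join two such trees under a new root $t$.

*Case 2: otherwise.* Then $\theta\le g$, so by (2) there is a free processor in $S_t$. Time $t$ spends one. If $t$ is not light, we do nothing more. If $t$ is light, we *charge* it to a crew:

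- If $S_t$ meets an existing crew, charge $t$ to one such crew.
- If not, then $\theta=0$, and by (2) at least $g$ free processors remain in $S_t$. Enroll $g$ of them as a new crew, give them distinct colors, and make each a one-leaf tree. Charge $t$ to this crew, and call $t$ its *founder*.

Both cases preserve the structure. In both, the number of free processors plus the number of trees falls by exactly one. At the end this quantity is $N-T=A$. Let $m$ be the final number of crews and $\alpha_c$ the final number of trees of color $c$. Rename the colors so that $\alpha_1\le\dots\le\alpha_g$. Then
$$\alpha_1+\dots+\alpha_g\le A. \tag{3}$$

Consider a crew $Q$ with founder $u$, and let $i_Q$ be the number of times charged to it. List these times together with the internal nodes above the members of $Q$ in the final forest. No time is listed twice, since charged times are not internal nodes and different members of $Q$ lie in different trees. Every listed time is at least $u$, and its set meets $Q\subseteq S_u$. As $u$ is light,
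$$i_Q+\sum_{x\in Q}\operatorname{dep}(x)\le1+d^+(u)\le\ell. \tag{4}$$

Let $\Lambda$ be the number of light times. Every light time is either charged to a crew or an internal node. Color $c$ has $m$ leaves and $m-\alpha_c$ internal nodes. Let $D_c$ be the sum of the depths of its leaves. Summing (4) over the crews gives
$$\Lambda\le\sum_Qi_Q+\sum_c(m-\alpha_c)\le m\ell+\sum_c(m-\alpha_c-D_c). \tag{5}$$

Put $k_c=k+1$ for $c\le r$ and $k_c=k$ for $c>r$, so that $\sum_ck_c=\ell$. Since $2^z\ge1+z$ for every integer $z$, each leaf $x$ satisfies
$$\operatorname{dep}(x)\ge k_c+1-2^{k_c-\operatorname{dep}(x)}.$$
Summing over the leaves of color $c$ and applying Kraft's equality to each tree, we get
$$D_c\ge(k_c+1)m-2^{k_c}\alpha_c.$$
When this is substituted in (5), the terms in $m$ cancel and we are left with
$$\Lambda\le\sum_c(2^{k_c}-1)\alpha_c=(2^k-1)\sum_c\alpha_c+2^k(\alpha_1+\dots+\alpha_r).$$
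By (3) and Lemma 3.4, this is at most $(2^k-1)A+2^kh_{g,r}(A)=M_\ell-A$. ∎

**Lemma 4.4**
$$W_g(N,T)\ge gT+\sum_{\ell\ge0}(N-M_\ell)^+.$$

*Proof:* By Lemma 4.2 it suffices to consider a guarded schedule. The sums $\sum_td^-(t)$ and $\sum_td^+(t)$ both count the pairs of times whose sets intersect. By (1), the work is therefore at least
$$(g+1)T+\sum_td^+(t)=gT+\sum_{\ell\ge0}\bigl|\{t:d^+(t)\ge\ell\}\bigr|.$$
By Lemma 4.3, the term with index $\ell$ is at least $(T+A-M_\ell)^+=(N-M_\ell)^+$. ∎

The bound on the peak is essentially that of [3]. We include the argument because our sets have different sizes.

**Lemma 4.5** *If a safe schedule has peak at most $g+K$, then $T\le KN/(g+K)$. Equivalently, $g+K\ge gN/A$.*

*Proof:* By Lemma 4.2 we may assume that the schedule is guarded. Repeatedly select the last remaining time $t$, and delete it together with all remaining times whose sets meet $S_t$. This deletes at most $1+d^-(t)\le|S_t|-g\le K$ times. So the number $m$ of selections is at least $T/K$. The selected sets are disjoint, which gives $N\ge T+gm\ge T+gT/K$. ∎

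Lemmas 3.3, 4.4 and 4.5 together prove Theorem 3.1.

## 5 The Case of Several Types

Suppose now that there are $q$ disjoint pools, of sizes $N_1,\dots,N_q$, with positive quorums $g_1,\dots,g_q$. Exactly $n$ processors run in every period, and the adversary picks one of them, of any type. A schedule is safe if all $q$ quorums are always maintained.

This holds if and only if the restriction of the schedule to each pool is safe. Indeed, the adversary may confine itself to any one pool, and moving a fault into that pool can only make its quorum harder to maintain.

For $q=2$, let $T_{\rm opt}$ be the greatest length of a safe schedule. Goemans, Lynch and Saias [3, Section 5] observed that a fixed division of the $n$ places gives
$$T_{\rm opt}\ge\max_{n_1+n_2=n}\ \min_{i=1,2}\ h_{n_i,n_i-g_i}(N_i). \tag{6}$$
They asked whether equality holds, at least approximately. It does not: for large pools, each type can last essentially as long as if it owned all the spare places but one.

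**Theorem 5.1** *Let $q=2$, suppose that $K=n-g_1-g_2-1\ge1$, and put $\tau=\min_iKN_i/(g_i+K)$. Then*
$$\tau-K^2<T_{\rm opt}\le\tau.$$

*Proof:* A safe schedule runs at least $g_i+1$ processors of each type $i$ in every period, and hence at most $g_i+K$. The upper bound follows from Lemma 4.5.

For the lower bound, let $m=\lfloor\tau/K\rfloor$ and $R=m-K+1$. Then $RK>\tau-K^2$, so we may assume that $R\ge1$. In pool $i$, form $m$ disjoint ordered batches of size $g_i+K$. Let $B_i(\beta,p)$ consist of the first $g_i+p$ processors of batch $\beta$. The schedule has $R$ rounds of $K$ periods. In period $j$ of round $v$, it runs
$$B_1(v,\,j)\ \cup\ B_2(v+j-1,\ K+1-j).$$
This set has size $n$, and the batch numbers are at most $m$. In either pool, the successive uses of a batch have strictly increasing values of $p$. A use of $B_i(\beta,p)$ is therefore preceded by at most $p-1$ uses of the same batch. Both restrictions are guarded, so $T_{\rm opt}\ge RK$. ∎

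Take $g_1=g_2=g$ and $N_1=N_2=N$. A fixed division leaves one type with at most $(K+1)/2$ spare places, so the right side of (6) is at most $(K+1)N/(2g+K+1)$. As $N\to\infty$, the ratio of the two sides of (6) is thus at least
$$\frac{K(2g+K+1)}{(K+1)(g+K)}-o(1).$$
This is arbitrarily close to 2 when $K$ and $g/K$ are large.

Equality in (6) already fails for $g_1=g_2=1$ and $n=N_1=N_2=5$. The right side is then 2. With letters for one type and digits for the other, the following schedule of length 3 is safe:
$$\{a,b,1,2,3\},\qquad\{a,b,c,4,5\},\qquad\{d,e,1,2,3\}.$$

When there are many types, the number of places needed is governed by their work. For $0<\rho<1$, define the continuous function
$$w_g(\rho)=g+\frac1\rho\sum_{k\ge0}\sum_{r=0}^{g-1}\Bigl(1-(1-\rho)\,2^k\bigl(1+\tfrac rg\bigr)\Bigr)^+.$$
Theorem 3.1 and Lemma 3.4 give
$$W_g(N,T)\ge T\,w_g(T/N), \tag{7}$$
with equality when $g$ divides $N-T$.

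Fix the quorums and rational numbers $\rho_1,\dots,\rho_q\in(0,1)$. Call $n$ *sufficient* if there is an integer $c$ such that, for every $T$, pools of sizes $N_i=\lceil T/\rho_i\rceil+c$ admit a safe schedule of length $T$ with exactly $n$ running processors.

**Theorem 5.2** *Put $w=\sum_iw_{g_i}(\rho_i)$ and $K=\max_i\lceil g_i\rho_i/(1-\rho_i)\rceil$. No integer $n<w$ is sufficient, and every integer $n\ge w+K-1$ is sufficient.*

The proof staggers the demands of the types. Staggering is a standard device for products sharing a warehouse [5], and it has also been studied for jobs with growing memory use [4]. The balancing step is a simple exchange argument for the matrix rearrangement problem of [2].

*Proof:* If $n$ is sufficient, applying (7) to each pool gives $n\ge\sum_iw_{g_i}(T/N_i)$. Letting $T\to\infty$ yields $n\ge w$.

Now let $n\ge w+K-1$. Choose a positive integer $L$ such that each $L/\rho_i-L$ is a multiple of $g_i$. By Lemma 3.3 and Theorem 3.1, type $i$ has a guarded schedule $S^i_1,\dots,S^i_L$ on $L/\rho_i$ processors whose set sizes lie in $[g_i+1,g_i+K]$ and have average $w_{g_i}(\rho_i)$.

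Choose permutations $\pi_1,\dots,\pi_q$ of $\{1,\dots,L\}$ that minimize $\sum_j\sigma_j^2$, where $\sigma_j=\sum_i|S^i_{\pi_i(j)}|$. Suppose that $\sigma_j-\sigma_{j'}\ge K$ for some $j,j'$. For some type $i$, the difference $\delta=|S^i_{\pi_i(j)}|-|S^i_{\pi_i(j')}|$ is positive, and necessarily $\delta\le K-1$. Exchanging $\pi_i(j)$ and $\pi_i(j')$ lowers the sum of squares by $2\delta(\sigma_j-\sigma_{j'}-\delta)>0$, a contradiction. The $\sigma_j$ have average $w$, so all of them are at most $w+K-1\le n$.

Let $R=\lceil T/L\rceil$. For each type, take $R+L-1$ copies of its schedule on disjoint sets of processors. We run $R$ rounds of $L$ periods. In period $j$ of round $v$, type $i$ runs set number $\pi_i(j)$ of copy number $v+L-\pi_i(j)$. Copy $\beta$ runs its set number $p$ only in round $\beta-L+p$, so it executes a subsequence of its schedule in the correct order. The restriction to each pool is therefore guarded.

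Fill the remaining $n-\sigma_j$ places from a separate reserve of $n$ processors of type 1. Faults in this reserve do no harm, since the other running processors already supply the quorums. Type $i$ uses at most
$$(R+L-1)L/\rho_i+n\le T/\rho_i+L^2/\rho_i+n$$
processors. Truncating the schedule to length $T$ shows that $n$ is sufficient. ∎

For identical types, the gap between these bounds does not depend on $q$. The least sufficient number of places per type therefore tends to $w_g(\rho)$ as $q\to\infty$. By Corollary 3.2 this is within $2g$ of $g\log_2\frac1{1-\rho}$, whereas a fixed division needs at least $g/(1-\rho)$ places per type.

## 6 Future Research

The results of Section 5 are not exact. For two types, an additive gap of $K^2$ in the survival time remains. For three or more types, we have located the least sufficient $n$ only within the bounds of Theorem 5.2. Closing that gap seems to require knowing which distributions of set sizes a safe schedule can have, while Theorem 3.1 controls only their mean and their maximum.

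Other costs are also of interest. The cost of a period might be a nonlinear function of $|S_t|$, as when all running processors exchange messages, or the processors might have different running costs. Our proof exchanges $\sum_t d^-(t)$ for $\sum_t d^+(t)$, and this step relies on the cost being linear and the same for all processors.

Finally, the quorum might change during the mission. Lemma 4.2 carries over with $g$ replaced by the quorum at time $t$, but the coloring in Lemma 4.3 uses a fixed $g$. We do not know whether the least work can then be computed in polynomial time.
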